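# THE SAMPLING COMPLEXITY OF MINIMIZING SELF-CONCORDANT LIKE MULTI-INDEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many noisy point evaluations are needed to minimize, rather than approximate, a function $f(x)=g(Ax)$ on the unit ball, where $A\in\mathbb R^{k\times d}$ and the self-concordant like function $g$ are unknown. Neither gradient conditioning nor strong convexity is assumed. For a constant self-concordance parameter and accuracy $\delta\lesssim k^{-1/2}$, we show that the minimax number of samples is, up to logarithmic factors,
$$\max\{d^2,\;k^{5/6}d^{4/3},\;k^{9/5}d^{2/5}\}\,/\,\delta^2 .$$
Thus up to $d^{4/5}$ indices cost no more than a linear function, this threshold is sharp, and the exponent of $d$ without index structure is $11/5$.

**Index Terms**— Multi-index functions, self-concordant like functions, zeroth-order optimization, minimax lower bounds

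## 1. INTRODUCTION

Multi-index models $f(x)=g(Ax)$ make it possible to recover a function of many variables from few point values. Often the function is recovered only in order to optimize it. In this paper we determine the cost of the optimization itself when $g$ is self-concordant like.

We first review the closest work. Fornasier *et al.* [1] and Tyagi and Cevher [2] approximate $f$ by estimating the row space of $A$, assuming that the second moment matrix of $\nabla f$ is well conditioned. Bogunovic *et al.* [3] add the self-concordant like assumption of [4] and use it to control the bias of central differences. Djolonga *et al.* [5] optimize $f$ after estimating the subspace, and inherit the conditioning assumption.

Self-concordant like functions are convex, so results on convex bandits are also relevant. The classical lower bound there is $\Omega(d^2/\delta^2)$ [6], and the regret bound of Lattimore [7] for $k=1$ corresponds to this order. For general convex functions, $\tilde O(d^3/\delta^2)$ samples suffice [8], and a subcubic bound is announced in [9]. Rajaraman and Han [10] show, using nonsmooth functions, that $\Omega(d^{5/2}/\delta^2)$ samples are necessary. For highly smooth, strongly convex functions, the exponent of $d$ is 2 [11].

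These results leave the exponent of $d$ undetermined for the class in [3]. Our main result (Theorems 3.1 and 4.1) is that, for a bounded self-concordance parameter $M$, the complexity is $\tilde\Theta(\Psi/\delta^2)$, where
$$\Psi:=\max\{d^2,\;M^{2/3}k^{5/6}d^{4/3},\;M^{4/5}k^{9/5}d^{2/5}\}.\tag{1}$$
For $M=1$, the dominant term changes at $k=d^{4/5}$ and at $k=d^{28/29}$. For $k=d$, we have $\Psi\asymp d^2+M^{4/5}d^{11/5}$. Hence the full class is polynomially harder than the linear functions, and polynomially easier than the convex functions.

The algorithm combines known ideas with a new one. The known ideas are Hessian-shaped sampling [12, 13], noisy subspace iteration [14, 15], and surrogates with a corrected gradient [16]. The new one is a filter that approximately projects a vector onto the index subspace without learning that subspace.

The lower bound takes three ideas from [10]: hiding the signal in an unknown tube, bounding the chance of hitting the tube by posterior Fisher information, and discarding well-explored directions. We add a self-concordant like tube, decoy indices, and a two-sided accounting of information that gives the sharp dependence on $k$.

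### 1.1. Problem Setup and Assumptions

Fix $\bar\epsilon\in(0,1)$ and $\bar M\ge1$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\Omega$ be the open ball of radius $1+\bar\epsilon$. The positive constants $c,C$ depend only on $\bar\epsilon$ and $\bar M$, and may change between occurrences. Unmarked norms are Euclidean or operator norms, and $\|v\|_S^2:=v^TSv$.

**Definition 1.1** For $1\le k\le d$ and $0<M\le\bar M$, the class $\mathcal F(d,k,M)$ consists of the $C^3$ functions $f:\Omega\to[-1,1]$ of the form $f(x)=g(Ax)$, $A\in\mathbb R^{k\times d}$, such that for all $x,u,v$,
$$|D^3f(x)[u,v,v]|\le M\|u\|\,D^2f(x)[v,v].\tag{2}$$

For row-orthonormal $A$, condition (2) says that $g$ is self-concordant like with parameter $M$, as in [3].

An algorithm knows $d,k,M,\delta$. It adaptively chooses points of $\Omega$ and observes $f$ with independent $\mathcal N(0,1)$ noise. Any other fixed variance changes only constants. Let $n^*$ be the smallest number of samples with which some algorithm, for every $f\in\mathcal F(d,k,M)$, returns $\hat x\in\mathbb B$ satisfying $f(\hat x)\le\min_{\mathbb B}f+\delta$ with probability at least $2/3$.

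**Lemma 1.1** *Let $F$ satisfy (2) on an open convex set. Suppose that its gradients lie in a subspace with orthogonal projector $\Pi$. Then $F$ is convex, and*
$$\nabla^2F(x)\preceq e^{M\|x-y\|}\nabla^2F(y),\tag{3}$$
$$|D^3F(x)[u,v,w]|\le M\|\Pi u\|\,\|v\|_{\nabla^2F(x)}\|w\|_{\nabla^2F(x)}.\tag{4}$$

*Proof.* Since $M>0$, (2) forces $\nabla^2F\succeq0$. Grönwall's inequality along a segment gives (3), as in [4]. The symmetric form $D^3F(x)[u,\cdot,\cdot]=D^3F(x)[\Pi u,\cdot,\cdot]$ lies between $\pm M\|\Pi u\|\nabla^2F(x)$, so polarization gives (4). ∎

Put $H:=\nabla^2f(0)$. All Hessians of $f$ lie between $e^{-2M}H$ and $e^{2M}H$. For unit $v$ we have $4\ge f(v)+f(-v)-2f(0)\ge e^{-M}\|v\|_H^2$, so $H\preceq4e^MI$.

## 2. SAMPLING SCHEME

Let $0<\delta\le1$. For a sufficiently large constant $C_0$, set
$$\ell=\lceil C_0\log(2d/\delta)\rceil,\qquad\eta=\ell^{-3},\qquad\kappa=\sqrt{k/d}.$$
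In particular, $\ell^2\eta$ is smaller than any constant we need. The notation $\tilde O$ hides constants and fixed powers of $\ell$. The abbreviation *w.h.p.* means with probability at least $1-\eta$, conditionally on earlier samples.

We use two curvature scales,
$$\beta=\delta d/\sqrt\Psi,\qquad\gamma=\sqrt k\,\beta.\tag{5}$$
Since $d^2\le\Psi\le Ckd^2$, we have $\beta\le\delta$ and $\gamma\ge c\delta$.

### 2.1. Sampling Coordinates

Call a symmetric matrix $B$ a *$\tau$-preconditioner* if
$$H+\tau I\preceq B\preceq2(H+\tau I).\tag{6}$$
Given one, put $W=\sqrt\tau B^{-1/2}$ and $S=WHW$. Then $W\preceq I$ and $S\preceq\min(\tau,C)I$.

For a center $x_0\in\mathbb B$, we sample $F(u)=f(x_0+Wu)$. This function satisfies (2), and its Hessians lie between $cS$ and $CS$. Its gradients and Hessian ranges lie in a $k$-dimensional subspace $U$ that does not depend on $x_0$. Let $\Pi$ be the unknown projector onto $U$, and define
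$$\|e\|_\star^2=\|e\|^2+\kappa^{-2}\|\Pi e\|^2.$$

### 2.2. Gradient and Hessian Measurements

Let $\phi$ be uniform on $\mathbb S^{d-1}$ and $b$ uniform on $\mathbb B$. For $0<\rho\le\eta$, put $F_\rho(u)=\mathbb EF(u+\rho b)$. The divergence theorem gives [17]
$$\nabla F_\rho(u)=(d/\rho)\,\mathbb E[F(u+\rho\phi)\phi].\tag{7}$$
From noisy values $y^\pm$ of $F(u\pm\rho\phi)$, form $Z=\frac d{2\rho}(y^+-y^-)\phi$.

**Proposition 2.1** *We have $\mathbb EZ=\nabla F_\rho(u)$ and $\mathbb E\|Z\|_\star^2\le3d^2/\rho^2$. Moreover, for all $w$,*
$$|(\nabla F_\rho(0)-\nabla F(0))\cdot w|\le CM\rho^2\kappa^2\sqrt\tau\,\|w\|_S.\tag{8}$$

*Proof.* The first two claims follow from (7), $\mathbb E[(y^+-y^-)^2\mid\phi]\le6$, and $\mathbb E\|\Pi\phi\|^2=\kappa^2$. Since $\mathbb Eb=0$, Taylor's formula expresses the bias along $w$ as
$$\rho^2\,\mathbb E\int_0^1(1-t)D^3F(t\rho b)[b,b,w]\,dt.$$
By (4), the integrand is at most $CM\sqrt\tau\|\Pi b\|^2\|w\|_S$ in absolute value. Finally, $\mathbb E\|\Pi b\|^2\le\kappa^2$. ∎

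**Proposition 2.2** *Suppose that $c\delta\le\tau\le C$, and put $G=S/\tau$. Let $V\in\mathbb R^{d\times m}$ have orthonormal columns, with $m\ge k$. From $\tilde O(md^2/\tau^2)$ samples one can compute $Y=\bar GV+N$, where $\bar G$ is symmetric with range in $U$, $\|\bar G-G\|\le C\eta$, and w.h.p.*
$$\|N\|\le\eta,\qquad\|\Pi N\|\le\eta\sqrt{m/d}.\tag{9}$$

*Proof.* Take $x_0=0$. Draw $\psi$ uniformly from $\mathbb S^{m-1}$, and observe a noisy value $y$ of $F(\eta\phi+\eta V\psi)$. Let $Y$ be the average of $n\ge d$ independent copies of $\frac{dm}{\tau\eta^2}y\phi\psi^T$.

Applying (7) in both variables gives $\mathbb EY=\bar GV$, where $\tau\bar G$ is an average of Hessians of $F$ at points of norm at most $2\eta$. The claims about $\bar G$ follow from (3).

For a sum $X=\sum_iX_i$ of independent centered matrices with at most $d$ rows and columns, [18, Theorem I] gives
$$\mathbb E\|X\|^2\le C\log(2d)\,v+C\log^2(2d)\,\mathbb E\max_i\|X_i\|^2,$$
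where $v=\max(\|\mathbb EXX^T\|,\|\mathbb EX^TX\|)$. Since $\mathbb E[y^2\mid\phi,\psi]\le2$, centered copies of $y\phi\psi^T$ have $v\le2n/m$. Centered copies of $y\Pi\phi\psi^T$ have $v\le2n/d$. In both cases the expected maximum is $O(\log 2n)$.

Up to powers of $\ell$ and $\log n$, we obtain $\mathbb E\|N\|^2\lesssim md^2/(\tau^2n)$ and $\mathbb E\|\Pi N\|^2\lesssim m^2d/(\tau^2n)$. Markov's inequality gives (9). ∎

## 3. UPPER BOUND

We first learn the curvature down to scale $\gamma$. We then estimate gradients by combining two sampling radii, and use these estimates in a Newton-like iteration.

### 3.1. Curvature Approximation

**Lemma 3.1** *With probability $1-O(\ell^2\eta)$, a $\gamma$-preconditioner can be computed from $\tilde O(kd^2/\gamma^2)$ samples.*

*Proof.* For $\tau\ge4e^M$, the matrix $2\tau I$ satisfies (6). Starting from the least such $\tau$ of the form $2^j\gamma$, $j\ge0$, we halve $\tau$ at most $\ell$ times.

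For one halving, it suffices to find a symmetric $\hat G$ with $\|\hat G-G\|\le1/12$. Indeed, $B^{1/2}\hat GB^{1/2}-H$ then lies between $\pm\frac13(H+\frac\tau2I)$. Hence $\frac32(B^{1/2}\hat GB^{1/2}+\frac\tau2I)$ is a $(\tau/2)$-preconditioner.

Let $m=\min(d,4k+\ell)$, and let $V_0$ be an orthonormal basis for the range of a $d\times m$ standard Gaussian matrix. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [19]. Apply this with $t=\sqrt m/4$ to the matrix and to its projection on $U$. W.h.p.,
$$\|V_0^Tz\|\ge\tfrac19\sqrt{m/d}\quad\text{for all unit }z\in U.\tag{10}$$
If $m=d$, this holds trivially.

For $j=0,\dots,\ell$, compute $Y_j=\bar G_jV_j+N_j$ by Proposition 2.2. Choose $V_{j+1}$ with $m$ orthonormal columns whose span contains the range of $Y_j$. Put $P_j=V_jV_j^T$. We claim that (9) and (10) imply $\|G(I-P_\ell)\|\le1/20$. The symmetric part of $Y_\ell V_\ell^T$ then serves as $\hat G$.

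Suppose instead that a unit vector $y_\ell$ has $P_\ell y_\ell=0$ and $\|Gy_\ell\|>1/20$. For $j=\ell-1,\dots,0$, define
$$h_j=\|\bar G_jy_{j+1}\|,\quad z_j=\bar G_jy_{j+1}/h_j\in U,\quad a_j=\|P_jz_j\|,\quad y_j=(I-P_j)z_j.$$
Since $Y_j^Ty_{j+1}=0$, we have $h_ja_j=\|N_j^Ty_{j+1}\|\le\eta$. Symmetry gives $\|\bar G_jz_j\|\ge y_{j+1}^T\bar G_jz_j=h_j$, and therefore
$$h_{j-1}\ge h_j-C\eta-2\eta/h_j.$$
As $h_{\ell-1}\ge1/20-C\eta$ and $\ell\eta$ is small, induction gives $h_j\ge1/40$ for all $j$.

Now write $y_{j+1}=z_{j+1}-P_{j+1}z_{j+1}$ and use both parts of (9). For $j\le\ell-2$, this gives $a_j\le40\eta(\sqrt{m/d}+a_{j+1})$. Thus $a_0\le80\eta\sqrt{m/d}+(40\eta)^\ell$, contradicting (10). ∎

### 3.2. Gradient Approximation

From now on $B$ is a $\gamma$-preconditioner. Define the norm
$$[v]^2=\beta\,v^T(S+\beta I)^{-1}v\le\|v\|^2.$$
The next lemma provides the filter.

**Lemma 3.2** *Given $v$ and $R\ge[v]$, with $R>0$, one can use $\tilde O(d^2/\beta^2)$ samples to compute a vector that w.h.p. equals*
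$$\bar S(\bar S+\beta I)^{-1}v+e,$$
*where $e^{-C\eta}S\preceq\bar S\preceq e^{C\eta}S$ and $\|e\|_\star\le\eta R$.*

*Proof.* Rescaling the input and output, we may assume $R=\eta\beta$. Take $x_0=0$, and put $J(p)=\frac12(F_\eta(p)+F_\eta(-p))$. Let $p_*$ minimize $J(p)+\frac\beta2\|p\|^2-v\cdot p$ on $\mathbb B$.

Since $\nabla J(0)=0$, we have $\nabla J(p_*)=\bar Sp_*$ with $\bar S=\int_0^1\nabla^2J(tp_*)dt\succeq cS$. Optimality gives $p_*^T(\bar S+\beta I)p_*\le v\cdot p_*$, whence $\|p_*\|\le C[v]/\beta\le C\eta$. So $p_*$ is interior, and $\bar S$ obeys the stated bounds by (3). Moreover,
$$v-\beta p_*=\bar S(\bar S+\beta I)^{-1}v.$$

To approximate $p_*$, start at $p_0=0$ and take $n$ steps
$$p_{t+1}=p_t-h(Z_t+\beta p_t-v),\qquad h=\ell/(\beta n).$$
Here $Z_t$ is half the difference of the gradient measurements at $p_t$ and $-p_t$, with radius $\eta$. We abort if $\|p_t\|>1$. Until then, $e_t=p_t-p_*$ satisfies
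$$e_{t+1}=(I-h(S_t+\beta I))e_t-h\xi_t.$$
The matrix $S_t$ is an averaged Hessian, so it commutes with $\Pi$ and $0\preceq S_t\preceq CI$. The noise $\xi_t$ is conditionally centered, and its second moment in $\|\cdot\|_\star$ is at most $3d^2/\eta^2$.

For $h\le c$, the linear map above contracts both $\|\cdot\|$ and $\|\cdot\|_\star$ by the factor $1-h\beta$. Hence
$$\mathbb E[\|e_n\|_\star^2;\text{ no abort}]\le de^{-\ell}+\frac{3\ell d^2}{\eta^2\beta^2n}.$$
The stopped error has Euclidean second moment at most $C\eta^2+3nh^2d^2/\eta^2$, and an abort makes its norm at least $1/2$. For a suitable $n=\tilde O(d^2/\beta^2)$, Markov's inequality shows that w.h.p. there is no abort and $\|e_n\|_\star\le\eta^2$. We return $v-\beta p_n$. ∎

A small sampling radius gives little bias but much noise, and most of that noise lies outside $U$. We therefore take the component in $U$ from a small radius, and the remaining component from a larger radius.

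**Lemma 3.3** *Let $x_0\in\mathbb B$ and $a=\nabla F(0)$. With probability $1-O(\ell\eta)$, $\tilde O(\Psi/\delta^2)$ samples yield $\hat a$ such that, for all $w$,*
$$|(\hat a-a)\cdot w|\le C\ell\eta\,(\sqrt\delta\|w\|_S+\delta\|w\|).\tag{11}$$

*Proof.* Let $\rho_1,\rho_2\le\eta$ be the largest radii with
$$M\rho_1^2\kappa^2\sqrt{\gamma\beta}\le\eta\delta,\qquad M\rho_2^2\kappa^2\sqrt{\gamma\delta}\le\eta\delta.$$
By (8), the corresponding biases $b_1,b_2\in U$ satisfy
$$[b_1],[b_2]\le C\eta\delta,\qquad|b_2\cdot w|\le C\eta\sqrt\delta\|w\|_S.$$
Averaging measurements gives w.h.p. $a_i=a+b_i+e_i$, with $\|e_1\|\le\eta\delta$ and $\|e_2\|_\star\le\eta\delta/\kappa$. The cost is
$$\tilde O\Big(\frac{d^2}{\rho_1^2\delta^2}+\frac{kd}{\rho_2^2\delta^2}\Big)=\tilde O\Big(\frac{d^2+Mk^{5/4}d^2\Psi^{-1/2}+Mk^{9/4}d^{1/2}\Psi^{-1/4}}{\delta^2}\Big).$$
By (1), each term in the last numerator is at most $\Psi$.

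Put $v_0=a_2-a_1$. For a known $D=C\eta\delta$, we have $[\Pi v_0]\le D$ and $\|(I-\Pi)v_0\|\le D/\kappa$. For $j=0,\dots,\ell-1$, obtain $v_{j+1}$ from $v_j$ by Lemma 3.2 with $R_j=(3+2^{-j}/\kappa)D$. This costs $\tilde O(d^2/\beta^2)=\tilde O(\Psi/\delta^2)$.

Write $v_{j+1}=T_jv_j+e'_j$, where $T_j=\bar S_j(\bar S_j+\beta I)^{-1}=\Pi T_j\Pi$. Diagonalizing $\bar S_j$ and comparing it with $S$ gives, for all $v$,
$$[T_jv]\le e^{C\eta}[v],\qquad\|v-T_jv\|\le e^{C\eta}[v].\tag{12}$$
We claim inductively that
$$[\Pi v_j]\le(1+C\eta)^jD\le2D,\qquad\|(I-\Pi)v_j\|\le(1+2^{-j}/\kappa)D.$$
These bounds give $[v_j]\le R_j$, so Lemma 3.2 applies. It yields $\|e_j'\|\le\eta R_j$ and $\|\Pi e_j'\|\le4\eta D$. Together with (12), these imply the bounds for $j+1$.

The second part of (12) also gives $\|\Pi v_{j+1}-\Pi v_j\|\le3D$. Since $2^{-\ell}\le\kappa$, it follows that $\|v_\ell-\Pi v_0\|\le5\ell D$. Set $\hat a=a_1+v_\ell$. Then (11) follows from the identity
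$$a_1+\Pi v_0=a+b_2+\Pi e_2+(I-\Pi)e_1.\qquad∎$$

### 3.3. Function Minimization

Given $x_0\in\mathbb B$, let $K=\{u:x_0+Wu\in\mathbb B\}$ and $\Delta(u)=F(u)-\min_KF$.

**Lemma 3.4** *With probability $1-O(\ell\eta)$, $\tilde O(\Psi/\delta^2)$ samples yield $\bar u\in K$ with $\Delta(\bar u)\le(\Delta(0)+\delta)/4$.*

*Proof.* Write $\Lambda(u)=\Delta(u)+\Delta(0)+\delta$. If $u_*$ minimizes $F$ on $K$, first-order optimality gives $\|u-u_*\|_S^2\le C\Delta(u)$ on $K$. Also, (6) gives $\|u\|^2\le2\|u\|_S^2/\gamma+8$ on $K$. Since $\gamma\ge c\delta$,
$$\|u\|_S^2+\delta\|u\|^2\le C\Lambda(u).\tag{13}$$

Compute $\hat a$ by Lemma 3.3. With $\tilde O(d^2/\delta^2)$ further samples, compute $a_0$ satisfying $\|a_0-\nabla F_\eta(0)\|\le\eta\delta$ w.h.p. Consider the convex surrogate
$$\Phi(u)=F_\eta(u)+(\hat a-a_0)\cdot u.$$
The gradient of $\Phi-F$ at zero obeys the bound in (11). By (3), the Hessian of $\Phi-F$ lies between $\pm C\eta S$. By (13), $\Phi-F$ therefore differs from its value at zero by at most $C\ell\eta\Lambda(u)$. As $\Lambda(u_*)\le\Lambda(u)$,
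$$\Delta(u)\le\Phi(u)-\min_K\Phi+C\ell\eta\,\Lambda(u).\tag{14}$$
By (13) and (14), a minimizer $u^\circ$ of $\Phi$ on $K$ has $\delta\|u^\circ\|^2\le C(\Delta(0)+\delta)$.

Since $\|\hat a-a_0\|\le C$, Proposition 2.1 supplies unbiased gradients of $\Phi$ with second moment at most $\sigma^2=Cd^2/\eta^2$. Run projected stochastic gradient descent from zero, with step $h$, for $n$ steps. Its average iterate satisfies the standard bound [20]
$$\mathbb E\Phi(\bar u)-\Phi(u^\circ)\le\frac{\|u^\circ\|^2}{2hn}+\frac{h\sigma^2}2.$$
For $h=\eta^2\delta/\sigma^2$ and $n=\lceil\sigma^2/(\eta^4\delta^2)\rceil$, the right side is at most $C\eta^2(\Delta(0)+\delta)$. Markov's inequality and (14) finish the proof. ∎

We apply Lemma 3.1 once, at cost $\tilde O(kd^2/\gamma^2)=\tilde O(\Psi/\delta^2)$. Starting from $x_0=0$, we then apply Lemma 3.4 a total of $\ell$ times, each time moving to $x_0+W\bar u$. If a subroutine aborts or an operation is inadmissible, we output zero. With probability $1-O(\ell^2\eta)\ge2/3$, the final error is at most $2\cdot4^{-\ell}+\delta/3\le\delta$. This proves the following.

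**Theorem 3.1** *For all $1\le k\le d$, $0<M\le\bar M$ and $0<\delta\le1$,*
$$n^*\le C\,\frac{\Psi}{\delta^2}\,\log^C(2d/\delta).$$

## 4. LOWER BOUND

Apart from the notation of Section 1, symbols in this section are defined afresh. The class grows with $M$, so we may assume $M\le1$. Let $d\ge C$, $\delta\le c/\sqrt k$ and $\varepsilon=8\delta$.

We first treat the case $\Psi\ge C_2d^2$, where $C_2$ is a large constant. In this case (1) forces $k\ge d^{4/5}$.

### 4.1. Two Families of Hard Functions

Let $m=\lfloor k/2\rfloor$. Draw $A\in\mathbb R^{m\times d}$ with i.i.d. $\mathcal N(0,1/d)$ entries, and independently draw $\theta\sim\mathcal N(0,I_p/p)$. With $\chi(y)=(1+\|y\|^2)^{-1/2}$, define
$$f(x)=\frac\lambda2\|Ax\|^2+\frac\beta2\|z(x)\|^2-\varepsilon\,\chi(Ax/s)\;\theta\cdot\Gamma x.\tag{15}$$
The remaining choices depend on which term attains the maximum in (1).

| | Case I (second term) | Case II (third term) |
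|---|---|---|
| $p$ | $d$ | $m$ |
| $\Gamma$ | $I_d$ | independent copy of $A$ |
| $z(x)$ | $\theta\cdot x$ | $\Gamma x$ |
| $\beta$ | $\delta d/\sqrt\Psi$ | $\delta$ |

The last term of (15) fades outside the tube $\|Ax\|\le s$. The middle term is needed for (2), but it can leak information about $\theta$. Case I makes this term weak, while Case II spreads it over $m$ decoy directions.

For a large constant $C_1$, fixed before $C_2$, set
$$\lambda=\varepsilon d\sqrt{k/\Psi},\qquad s^2=\frac{C_1\varepsilon}{M\sqrt{\lambda\beta}}.$$
Substitution gives $s^2\asymp kp/\Psi$ in both cases. Since $C_2d^2\le\Psi\le kd^2$,
$$\beta\le\varepsilon\le\lambda\le\varepsilon\sqrt k,\qquad 1/d\le\varepsilon/\lambda\le s^2\le1.\tag{16}$$

Let $\mathcal G$ be the event that $\|A\|,\|\Gamma\|,\|\theta\|\le2$ and that the projection of $\Gamma^T\theta$ on $\ker A$ has norm at least $1/2$. The squared norm of this projection is distributed as $1/d$ times a chi-squared variable with $d-m\ge d/2$ degrees of freedom, multiplied by $\|\theta\|^2$ in Case II. Gaussian concentration therefore gives $\mathbb P(\mathcal G^c)\le Ce^{-cm}$.

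**Lemma 4.1** *On $\mathcal G$, we have $f\in\mathcal F(d,k,M)$ and $\|\nabla f\|,\|\nabla^2f\|\le1$. Moreover, every $\delta$-minimizer $\hat x\in\mathbb B$ satisfies $|\theta\cdot\Gamma\hat x|\ge1/8$.*

*Proof.* The function depends on at most $2m\le k$ linear forms $(y,z)=(Ax,z(x))$. Its last term is $-e(y,z)$, where $e=\varepsilon\chi(y/s)\,w\cdot z$, with $w=1$ in Case I and $w=\theta$ in Case II. On $\Omega$ we have $|w\cdot z|\le8$.

For $v=(v_1,v_2)$, put $q(v)=\lambda\|v_1\|^2+\beta\|v_2\|^2$. The first three derivatives of $\chi$ have operator norms bounded independently of $m$. Since $\beta/\lambda\le s^2\le1$,
$$|D^3e[u,v,v]|\le C\varepsilon\|u\|\Big(\frac{\|v_1\|^2}{s^3}+\frac{\|v_1\|\|v_2\|}{s^2}\Big)\le\frac{CM}{C_1}\|u\|\,q(v),$$
$$|D^2e[v,v]|\le C\varepsilon\Big(\frac{\|v_1\|^2}{s^2}+\frac{\|v_1\|\|v_2\|}s\Big)\le\frac{C}{C_1}q(v).$$
Here $C$ does not depend on $C_1$. For large $C_1$, the Hessian in $(y,z)$ lies between $q/2$ and $3q/2$. The map $x\mapsto(y,z)$ has norm at most 4, so (2) follows. The function and its first two derivatives are bounded by $C\lambda\le1$.

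Finally, some unit $x\in\ker A$ has $\theta\cdot\Gamma x\ge1/2$. Hence $\min_{\mathbb B}f\le2\beta-\varepsilon/2\le-\varepsilon/4$. On the other hand, $f(\hat x)\ge-\varepsilon|\theta\cdot\Gamma\hat x|$. ∎

### 4.2. Revealing Well-Explored Directions

Fix an algorithm using $n=\zeta\Psi/\delta^2$ samples $y_t=f(x_t)+\xi_t$. We will show that $\zeta\ge c$. We run the algorithm under the Gaussian prior above, without conditioning on $\mathcal G$.

Write $\chi_t=\chi(Ax_t/s)$. The gradients of the log-likelihood $\mathcal L=-\frac12\sum_t(y_t-f(x_t))^2$ of the samples taken so far are
$$S^A=\sum_t\xi_t\mu_tAx_tx_t^T,\qquad S^\theta=\sum_t\xi_t\nu_t\Gamma x_t,\qquad S^\Gamma=\sum_t\xi_t(\beta\Gamma x_t-\varepsilon\chi_t\theta)x_t^T.$$
The last is used only in Case II. Here $\mu_t=\lambda+\varepsilon s^{-2}\chi_t^3\,\theta\cdot\Gamma x_t$. Also, $\nu_t=\beta\,\theta\cdot x_t-\varepsilon\chi_t$ in Case I, and $\nu_t=-\varepsilon\chi_t$ in Case II.

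For the analysis we maintain a subspace $\mathcal V$, initially zero. To *reveal* a unit vector $v\perp\mathcal V$ is to add it to $\mathcal V$ and record $Av$ and $\Gamma v$. The history $\mathcal H$ consists of the algorithm's random seed, the samples, and these records.

Let $Q,P,R$ be the projectors onto $\mathcal V^\perp$, $(A\mathcal V)^\perp$ and $(\Gamma\mathcal V)^\perp$, respectively. They are determined by $\mathcal H$, and
$$PA=PAQ,\qquad R\Gamma=R\Gamma Q.$$
Call a unit vector $v\perp\mathcal V$ *heavy* if
$$\mathbb E[\|PS^Av\|^2\mid\mathcal H]>md\quad\text{or, in Case II,}\quad\mathbb E[\|S^\Gamma v\|^2\mid\mathcal H]>d^2s^2.\tag{17}$$

Before each query, we reveal heavy vectors one at a time until none remains. They can be chosen measurably as top eigenvectors. We allot $d$ possibly idle slots to this, so that all time indices are deterministic.

If $\dim\mathcal V$ reaches $D=\lceil10^{-4}m\rceil$ in this way, we *freeze* the history, scores and projectors, and count no later queries. Otherwise, we finish by revealing $Q\hat x/\|Q\hat x\|$ if $Q\hat x\ne0$, so that $\hat x\in\mathcal V$.

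Every query and every revealed vector is a function of the preceding history. By induction, the posterior of the unrevealed coordinates is therefore their Gaussian prior times $e^{\mathcal L}$, normalized. Let $v\perp\mathcal V$ be an $\mathcal H$-measurable unit vector, let $a=PAv$, and let $\psi$ be a Lipschitz vector field on the range of $P$. Integration by parts gives
$$\mathbb E[\operatorname{div}\psi(a)\mid\mathcal H]=\mathbb E[\psi(a)\cdot(d\,a-PS^Av)\mid\mathcal H].\tag{18}$$
There are no boundary terms, since $e^{\mathcal L}\le1$ and $\nabla\mathcal L$ grows polynomially. In Case II, the same identity holds on $\mathbb R^m$ with $\Gamma v$ and $S^\Gamma v$ in place of $a$ and $PS^Av$.

Similarly, for an $\mathcal H$-measurable unit $u\in\mathbb R^p$, the variables $p(u\cdot\theta)^2-1$ and $(u\cdot\theta)(u\cdot S^\theta)$ have equal conditional means. Young's inequality then yields
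$$\mathbb E[(u\cdot\theta)^2\mid\mathcal H]\le2/p+p^{-2}\,\mathbb E[(u\cdot S^\theta)^2\mid\mathcal H].\tag{19}$$

**Lemma 4.2** *For each query $t$, with terms after freezing set to zero,*
$$\mathbb E[\mu_t^2\|PAx_t\|^2]\le C\lambda^2m/d,\qquad\mathbb E[\nu_t^2\|R\Gamma x_t\|^2]\le Cp^2\delta^2/\Psi.$$

*Proof.* Write $Qx_t=rv$, where $v$ is a unit vector and $0<r\le2$; the case $Qx_t=0$ is trivial. The vector $v$ is not heavy. Put $a=PAv$, so that $PAx_t=ra$. Let $\mathbb E'$ denote expectation given the history before the query.

Taking $\psi(a)=a$ in (18) and using Young's inequality gives $\mathbb E'\|a\|^2\le3m/d$. By (16), $|\mu_t|\le\lambda(1+|\theta\cdot\Gamma x_t|)$, which is at most $9\lambda$ on $\mathcal G$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C\lambda^2e^{-cm}\le C\lambda^2m/d$. This proves the first bound.

We also have $\mathbb E'\|d\,a-PS^Av\|^2\le8md$. Now take $\psi(a)=a/(\|a\|^2+\sigma^2)$. Since $\operatorname{rank}P-2\ge m/2$,
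$$\operatorname{div}\psi\ge\frac{m/2}{\|a\|^2+\sigma^2},\qquad\|\psi\|^2\le\frac1{\|a\|^2+\sigma^2}.$$
Apply Cauchy–Schwarz in (18) and let $\sigma\to0$. This gives the Hardy-type bound $\mathbb E'\|a\|^{-2}\le32d/m$. As $\chi_t^2\le s^2/(r^2\|a\|^2)$,
$$\mathbb E'[r^2\chi_t^2]\le32s^2d/m.\tag{20}$$

In Case I, $\|R\Gamma x_t\|=r$. The second expectation in the lemma is thus at most $C\beta^2+C\varepsilon^2s^2d/m\le Cd^2\delta^2/\Psi$.

In Case II, put $\varrho=\sqrt{m/d}$ and $\psi(z)=z(1-\varrho/\|z\|)_+$. For $\|z\|>\varrho$,
$$\operatorname{div}\psi=1+(m-1)(1-\varrho/\|z\|)\le1+d\varrho(\|z\|-\varrho).$$
Hence $d\,z\cdot\psi-\operatorname{div}\psi\ge d\|\psi\|^2-1$ almost everywhere. The analogue of (18) for $\Gamma v$, Young's inequality and (16) now give
$$\mathbb E'(\|\Gamma v\|-\varrho)_+^2\le2/d+s^2\le3s^2.$$
Since $\chi_t\le1$,
$$\chi_t^2\|R\Gamma x_t\|^2\le2\varrho^2r^2\chi_t^2+8(\|\Gamma v\|-\varrho)_+^2.$$
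By (20), the second expectation in the lemma is at most $C\varepsilon^2s^2\le Cm^2\delta^2/\Psi$. ∎

### 4.3. Bounding the Total Information

**Lemma 4.3** *The probability of freezing is at most $C\zeta$. The final projector $R$ satisfies $\mathbb E\|(I-R)\theta\|^2\le2D/p+C\zeta$.*

*Proof.* Consider the nonnegative potential $\|PS^AQ\|_F^2$, which starts at zero. The new noise is independent of the parameters and the past. Hence a query raises the mean of the potential by
$$\mathbb E[\mu_t^2\|PAx_t\|^2\|Qx_t\|^2]\le C\lambda^2m/d.$$
Revealing $v$ shrinks both projectors and lowers the potential by at least $\|PS^Av\|^2$. The expected number of revelations caused by the first condition in (17) is therefore at most $Cn\lambda^2/d^2$.

In Case II, a query raises the mean of $\|S^\Gamma Q\|_F^2$ by at most $C\varepsilon^2$, and revealing $v$ lowers this potential by $\|S^\Gamma v\|^2$. The second condition in (17) thus causes at most $Cn\varepsilon^2/(d^2s^2)$ revelations on average. By (16), this is again at most $Cn\lambda^2/d^2$. Since $n\lambda^2/d^2=64\zeta k$, Markov's inequality proves the first claim.

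Finally, consider $\|RS^\theta\|^2$. By Lemma 4.2, all queries together raise its mean by at most $C\zeta p^2$. A revelation either leaves $R$ unchanged or replaces it by $R-uu^T$ for a unit vector $u$. In the latter event, the potential drops by $(u\cdot S^\theta)^2$.

The vector $u$ is determined by the history just after that revelation, so (19) applies to it. There are at most $D$ such vectors, and they form an orthonormal basis for the range of the final $I-R$. Summing (19) over them proves the second claim. ∎

Suppose that $\mathcal G$ holds, there is no freezing, and the algorithm succeeds. Then $R\Gamma\hat x=0$ and $\|\Gamma\hat x\|\le2$, so Lemma 4.1 gives $\|(I-R)\theta\|\ge1/16$. By Lemma 4.3, a valid algorithm must satisfy
$$\tfrac23\,\mathbb P(\mathcal G)\le C\zeta+256\,(2D/p+C\zeta).$$
For large $d$, the left side exceeds $1/2$ and $512D/p\le1/8$. Hence $\zeta\ge c$.

It remains to treat the case $\Psi<C_2d^2$. Take $f(x)=-\varepsilon\,\theta\cdot x$ with $\theta\sim\mathcal N(0,I_d/d)$. With probability $1-Ce^{-cd}$ we have $1/2\le\|\theta\|\le2$. Then $f$ is in the class, and success requires $\theta\cdot\hat x\ge3/8$. Applying (19) in the direction of $\hat x$ gives
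$$\mathbb E(\theta\cdot\hat x)^2\le2/d+4n\varepsilon^2/d^2.$$
Thus $n\ge cd^2/\delta^2\ge c\Psi/\delta^2$. This proves the following.

**Theorem 4.1** *For all $d\ge C$, $1\le k\le d$, $0<M\le\bar M$ and $0<\delta\le c/\sqrt k$,*
$$n^*\ge c\,\Psi/\delta^2.$$
*The bound still holds if the class is restricted to functions whose gradient and Hessian have norm at most one.*

## 5. CONCLUSIONS

We have determined, up to logarithmic factors, how many noisy samples are needed to minimize a self-concordant like multi-index function. The result covers every number of indices and every bounded $M$, at accuracies $\delta\le c/\sqrt k$, and requires no conditioning of the gradients. The exponents in (1) come from balancing the bias of central differences against the cost of learning the curvature that controls it. The sharp dependence on $M$ as $M\to\infty$, and the minimax cumulative regret, are not determined here.
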